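# On Tractability Preserving Direct Mappings from Relational Databases to RDF

Claude

*Autonomous unpublished manuscript*

## Abstract

A query preserving direct mapping lets every relational query be asked of an RDF graph, but it may destroy the structure that made the query easy. The relevant structure is bounded submodular width for relational joins, and the much stricter bounded treewidth for graph patterns. We show that one query-independent mapping turns the first into the second. For each schema it produces a number of triples linear in the number of rows, and it only adds triples as rows arrive. Every project–join query of adaptive width $w$, and hence every one of submodular width at most $w$, becomes a union of basic graph patterns of treewidth $O(w\log 2w)$, even in the presence of nulls.

We also prove lower bounds for such unions. They concern projection-free queries on schemas without constraints, and mappings of polynomial size whose exponent does not depend on the schema. Among these mappings ours is optimal up to the logarithmic factor. Its output depends on the order of arrival of the rows, and this is unavoidable: no monotone mapping turns bounded submodular width into bounded treewidth. For monotone mappings of linear size, the best treewidth is the generalized hypertree width, up to a factor of two and an additive constant.

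**Keywords:** Direct Mapping, RDF, SPARQL, Conjunctive Queries, Treewidth, Submodular Width

## 1 Introduction

We study what happens to the tractability of a query when a relational database is directly mapped to RDF. A direct mapping is chosen before any query is known [2], so one graph has to serve all later queries. Sequeda, Arenas and Miranker [1] proposed four criteria for such mappings: information preservation, query preservation, monotonicity and semantics preservation. They gave a mapping $\mathcal{DM}$ that meets the first three, and proved that the last two are incompatible.

Query preservation asks only that a translation exist. It says nothing about the shape of the translation, and the two data models reward different shapes. Under standard complexity assumptions, the structural limit of fixed-parameter tractability is bounded submodular width for relational joins [3], and bounded treewidth for patterns over triples [5]. A join of wide tables can have small submodular width and enormous treewidth. We call a mapping *tractability preserving* if it turns queries of bounded submodular width into unions of graph patterns of bounded treewidth.

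It is not evident that such a mapping exists. Marx's algorithm for bounded submodular width repeatedly partitions intermediate results according to their statistics. A mapping does not know the query, and a union of graph patterns cannot count.

We construct a tractability preserving mapping of linear size. It extends $\mathcal{DM}$ with short numerical labels for frequent values and a small table of digits. An engine that exploits only treewidth, and knows nothing about the original tables, can then decide in fixed-parameter time whether a query of bounded submodular width has an answer. For projection-free queries, no polynomial mapping achieves smaller treewidth by more than a logarithmic factor.

Our mapping never withdraws a triple when a row arrives. Nevertheless it is not monotone in the sense of [1], because the labels depend on the order of arrival. We prove that no monotone polynomial mapping is tractability preserving, even if it need not be computable. We also show that a slight variant of $\mathcal{DM}$ is optimal among monotone linear mappings, up to a factor of about two.

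Throughout, translations are unions of basic graph patterns, and lower bounds use projection-free queries on schemas without constraints. The translations we construct can be very large in terms of the query.

## 2 Preliminaries

### 2.1 Relational databases

We follow the data model of [1]. A schema $\mathbf R$ is a finite set of relation names, each with a nonempty finite set of attributes. An instance $I$ gives each relation a finite set of rows, with values in an infinite domain $\mathbf D$ or equal to NULL. We write $|I|$ for the number of rows, and $\Sigma$ for a set of primary and foreign keys.

**Conjunctive queries:** A conjunctive, or project–join, query is an expression
$$Q=\pi_O\big(R_1(\bar x_1)\bowtie\dots\bowtie R_a(\bar x_a)\big).$$
Its atoms are distinct, and each assigns distinct variables to the attributes of its relation. Relation names may repeat. We write $V$ for the set of variables and $m=|V|$. An atom $e$ also denotes its set of variables. If $O=V$, then $Q$ is a *join query*.

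A *solution* is a map $\alpha:V\to\mathbf D\cup\{\text{NULL}\}$ that sends each atom to a row of its relation and is non-null on every variable shared by two atoms. Its *answer* is its restriction to the non-null variables of $O$. This agrees with the treatment of nulls in [1].

### 2.2 Width measures

Two variables are adjacent if they share an atom. A *tree decomposition* of a graph is a tree with a bag $\chi(b)$ of vertices at each node $b$. Adjacent vertices must share a bag, and the bags containing any given vertex must form a nonempty subtree. Every clique, and so every atom, then lies in a bag. The *treewidth* is the least possible maximum bag size, minus one.

A function on variables is extended to sets by summation. A *packing* is a function $\nu:V\to\mathbb R_{\ge0}$ with $\nu(e)\le1$ for every atom. A *fractional cover* of $X\subseteq V$ gives the atoms nonnegative weights so that each $x\in X$ lies in atoms of total weight at least one. The least total weight of such a cover is $\rho^*(X)$. By linear programming duality, it is also the maximum of $\nu(X)$ over all packings.

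For a set function $f$, the *$f$-width* of $Q$ is the minimum of $\max_b f(\chi(b))$ over its tree decompositions. We use four measures.

- The generalized hypertree width $\mathrm{ghw}(Q)$ takes $f(X)$ to be the least number of atoms covering $X$ [7].
- The fractional hypertree width $\mathrm{fhw}(Q)$ takes $f=\rho^*$ [6].
- The adaptive width $\mathrm{adw}(Q)$ is the maximum $\nu$-width over all packings $\nu$ [4].
- The submodular width $\mathrm{subw}(Q)$ is the maximum $f$-width over all monotone submodular $f$ with $f(\emptyset)=0$ and $f(e)\le1$ on atoms [3].

We have $1\le\mathrm{adw}\le\mathrm{subw}\le\mathrm{fhw}\le\mathrm{ghw}$. A class has bounded adaptive width if and only if it has bounded submodular width [3].

Consider the queries whose hypergraphs lie in a recursively enumerable class. Deciding whether there is an answer is fixed-parameter tractable if the class has bounded submodular width and, under the Exponential Time Hypothesis, only then [3]. For bounded arity the corresponding condition is bounded treewidth, assuming $\mathrm{FPT}\ne\mathrm W[1]$ [5]. These two theorems motivate our definitions, but our proofs do not use them.

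### 2.3 RDF and SPARQL

An RDF graph is a finite set of triples of IRIs, blank nodes and literals. We identify $\mathbf D$ with a set of literals. A *basic graph pattern* (BGP) is a finite set of triples that may contain variables. A *match* is an assignment of its variables that sends every triple into the graph. The treewidth of a BGP is that of the graph joining two variables when they occur in a common triple. As in [1], SPARQL has set semantics.

## 3 Direct Mappings and Tractability

A direct mapping $\mathcal M$ is any total function from triples $(\mathbf R,\Sigma,I)$ to RDF graphs. We first recall three properties from [1].

- It is *information preserving* if every instance satisfying $\Sigma$ can be computed from its graph.
- It is *query preserving* if every relational algebra query has a SPARQL equivalent on those instances.
- It is *monotone* if $I\subseteq J$ implies $\mathcal M(\mathbf R,\Sigma,I)\subseteq\mathcal M(\mathbf R,\Sigma,J)$.

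**Size:** We measure a mapping by the number of triples it produces.

**Definition 1 (Degree).** $\mathcal M$ has *degree* $c$, for a positive integer $c$, if for all $\mathbf R,\Sigma$ there is a constant $C$ with $|\mathcal M(\mathbf R,\Sigma,I)|\le C(|I|+1)^c$ for every $I$. It is *polynomial* if it has some degree, and *linear* if it has degree one.

The constant may depend on the schema, but the exponent may not.

**Tractability preservation:** We refine query preservation by measuring the translated query.

**Definition 2 (Translation).** A *translation* of $Q$ under $\mathcal M$ and $\Sigma$ is a query
$$\mathrm{SELECT}\ O\ (P_1\ \mathrm{UNION}\ \cdots\ \mathrm{UNION}\ P_n),$$
with each $P_i$ a BGP, that returns on $\mathcal M(\mathbf R,\Sigma,I)$ exactly the answers of $Q$ on $I$, for every $I$ satisfying $\Sigma$. Its *width* is the largest treewidth of a $P_i$. We write $\mathrm{tw}_{\mathcal M}(Q)$ for the least width of a translation when $\Sigma=\emptyset$, or $\infty$ if there is none.

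**Definition 3 (Tractability preservation).** $\mathcal M$ is *tractability preserving* if $\mathrm{tw}_{\mathcal M}$ is bounded on every class of conjunctive queries of bounded submodular width. The queries in a class may have different schemas.

**Append-only mappings:** The purpose of monotonicity is to avoid recomputation after an insertion. A weaker condition also serves this purpose.

**Definition 4 (Append-only mapping).** A mapping that takes the rows of $I$ as a list is *append-only* if the graph of every prefix is contained in the graph of the whole list.

Such a mapping yields a direct mapping once an order of rows is fixed, say the lexicographic one. If its output does not depend on the order, this direct mapping is monotone.

## 4 The Direct Mapping $\mathcal{DM}_{fr}$

We define a mapping $\mathcal{DM}_{fr}$, named for the frequencies it records, on lists of distinct rows. It ignores $\Sigma$, and all the properties it introduces are fresh IRIs. Our example is a table ENROLLED(SID, CID), whose rows arrive in the order $(1,c_1),(2,c_1),(2,c_2),(3,c_1)$.

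### 4.1 Storing rows and values

We start from the graph $\mathcal{DM}(\mathbf R,\emptyset,I)$ of [1]. Besides schema and type triples, it has a node for each row $t$ of each relation $R$, and a triple $(t,a_{R,A},t.A)$ for each non-null value. We name a row node by its relation and its contents.

For every row and attribute we add
$$(t,\ \mathit{val}_{R,A},\ t.A),$$
writing NULL as a reserved IRI $\mathit{nil}$. Call the mapping obtained so far $\mathcal{DM}_{val}$. It is monotone and linear.

### 4.2 Labelling frequent values

Fix a relation $R$, a set $U$ of its attributes, and an attribute $A\notin U$. When comparing rows, we treat NULL as an ordinary value.

Suppose that $t$ is the $f$-th row of $R$ to arrive with its values on $U\cup\{A\}$. If $f=2^j$ for an integer $j\ge0$, then $t$ receives the *label* $(j,i)$. Here $i$ is the number of earlier rows that agree with $t$ on $U$ and have a label with the same $j$. Otherwise $t$ receives no label for $(U,A)$.

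Let $i'$ and $i''$ be the numbers formed by the even-position and odd-position bits of $i$. The label is stored as
$$(t,\mathit{lab}^1_{R,U,A},j),\qquad (t,\mathit{lab}^2_{R,U,A},i'),\qquad (t,\mathit{lab}^3_{R,U,A},i'').$$

**Example 1.** Take $U=\emptyset$ and $A=\text{CID}$. The first three rows of ENROLLED receive the labels $(0,0)$, $(1,0)$ and $(0,1)$. The fourth is the third occurrence of $c_1$, so it receives none. ∎

Write $n_t(U)$ for the number of rows of $R$ that agree with $t$ on $U$. Labels have two properties.

**(L1)** Two rows that agree on $U$ and have the same label are equal.

**(L2)** For every row $t$, some row agreeing with $t$ on $U\cup\{A\}$ has a label $(j,i)$ with
$$i+1\le \frac{2\,n_t(U)}{n_t(U\cup\{A\})}.$$

The first is immediate. For the second, take $j=\lfloor\log_2 n_t(U\cup\{A\})\rfloor$ and the $2^j$-th such row. Among the rows agreeing with $t$ on $U$, those labelled $(j,0),\dots,(j,i)$ have distinct $A$-values, each occurring at least $2^j$ times. Hence $(i+1)2^j\le n_t(U)$.

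### 4.3 Storing digits

Let $\ell$ be the least positive integer with $4^\ell\ge|I|$. For $1\le\beta\le\ell$ and $0\le W<2^\ell$, we create an IRI $\langle\beta,W\rangle$, which represents $W$ in base $2^\beta$. We add the triples
$$\big(\langle\beta,W\rangle,\ \mathit{dig}_i,\ \langle\beta,\lfloor W/2^{\beta i}\rfloor\bmod 2^\beta\rangle\big)\qquad(0\le i<\ell),$$
$$\big(\langle\beta,W\rangle,\ \mathit{num}_\lambda,\ W\big)\qquad(1\le\lambda\le\ell,\ \ W<2^{\beta\lambda}).$$
This table allows one SPARQL variable to hold the digits of many short labels. It completes the definition of $\mathcal{DM}_{fr}$.

## 5 Properties of $\mathcal{DM}_{fr}$

Complete proofs of the results in this section and the next are in the Appendix.

### 5.1 Information and query preservation of $\mathcal{DM}_{fr}$

**Proposition 1.** *$\mathcal{DM}_{fr}$ is linear, computable in polynomial time for each fixed schema, append-only, information preserving and query preserving.*

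The constant in the linear bound is exponential in the largest arity of the schema.

### 5.2 Tractability preservation of $\mathcal{DM}_{fr}$

**Theorem 1.** *Every conjunctive query $Q$ of adaptive width $w$ has a translation under $\mathcal{DM}_{fr}$ of width $O(w\log 2w)$, with an absolute implied constant. It also has one of width at most $4\lceil\mathrm{fhw}(Q)\rceil+3$. Both are computable from $Q$, and are correct for every $\Sigma$ and every order of the rows. In particular, $\mathcal{DM}_{fr}$ is tractability preserving.*

We outline the proof. By (L1), a label determines the value of a variable once some other variables of the same atom are known. The values in a bag can therefore be described by a sequence of labels. The following definitions measure the length of that description.

A *price system* gives each atom $e$ a monotone function $p_e:2^e\to[0,1]$ with $p_e(\emptyset)=0$. A *plan* is a sequence of steps $(x,e,U)$ listing distinct variables $x$, where $x\in e$ and $U\subseteq e$ consists of variables listed earlier. The price of the step is $p_e(U\cup\{x\})-p_e(U)$. For $X\subseteq V$, let $\mathrm{cost}(X)$ be the least total price of a plan that lists all of $X$, and possibly other variables.

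Each solution defines a price system from the frequencies of its values in the input tables. The first half of the proof finds a cheap decomposition for every price system.

**Proposition 2.** *Let $w=\mathrm{adw}(Q)$, and let $g$ be the least positive integer with $2^g\ge24w(g+1)$. For every price system, $Q$ has a tree decomposition whose bags cost at most*
$$5\big(588(g+1)w+1\big)=O(w\log 2w).$$
*It also has one whose bags cost at most $\mathrm{fhw}(Q)$.*

The second half packs the labels of a cheap bag into a few pattern variables. Whenever the pattern needs a value of the bag, it decodes that value again with a private, tree-shaped subpattern. All copies return the same value, so no further variables are needed to keep them consistent.

**Proposition 3.** *Let $k\ge1$ be an integer. Suppose that for every price system, $Q$ has a tree decomposition whose bags cost at most $k$. Then from $Q$ and $k$ one can compute a translation under $\mathcal{DM}_{fr}$ of width at most $4k+3$, correct for all instances and all row orders.*

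Theorem 1 follows from these propositions, since both widths can be computed by solving finitely many linear programs.

### 5.3 Near-optimality of $\mathcal{DM}_{fr}$

Could a different mapping give substantially smaller treewidth? For join queries it cannot.

**Theorem 2.** *If $\mathcal M$ has degree $c$, then every join query $Q$ satisfies*
$$\mathrm{adw}(Q)\le 5c\,(\mathrm{tw}_{\mathcal M}(Q)+1)+10.$$

Since bounded adaptive width and bounded submodular width coincide, Theorems 1 and 2 give a characterization.

**Corollary 1.** *For a class of join queries, the following are equivalent:*

1. *It has bounded submodular width.*
2. *$\mathrm{tw}_{\mathcal M}$ is bounded on it for some polynomial direct mapping $\mathcal M$.*
3. *$\mathrm{tw}_{\mathcal{DM}_{fr}}$ is bounded on it.*

## 6 Tractability Preservation of Monotone Direct Mappings

Two copies of a database receive different labels if they are loaded in different orders. We now show that this dependence cannot be removed while keeping the mapping append-only and polynomial. The reason is that a node created by a monotone mapping can carry only a limited part of a solution.

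**Proposition 4.** *Let $\mathcal M$ be monotone of degree $c$, and let $Q$ be a join query with $\mathrm{tw}_{\mathcal M}(Q)=\tau<\infty$. Then $Q$ has a tree decomposition in which every bag is covered by at most $\tau+1$ sets $S\subseteq V$ with $\rho^*(S)\le c$.*

Nothing is assumed about how $\mathcal M$ is defined. It may inspect, compare or hash values, and it need not be computable.

### 6.1 Monotone polynomial mappings

**Theorem 3.** *No monotone polynomial direct mapping is tractability preserving. More precisely, for every $c$ there are join queries $Q_1,Q_2,\dots$ with $\rho^*(V)\le8c$ such that every monotone $\mathcal M$ of degree $c$ has*
$$\mathrm{tw}_{\mathcal M}(Q_h)+1>\frac h{4c}.$$

These queries are easy in a strong sense. Each has at most $|I|^{8c}$ answers, and all answers can be listed in time polynomial in the query and the database [6].

### 6.2 Monotone linear mappings

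For linear mappings we can identify the measure that survives.

**Theorem 4.** *For every monotone linear direct mapping $\mathcal M$ and every join query $Q$,*
$$\mathrm{tw}_{\mathcal M}(Q)\ge\mathrm{ghw}(Q)-1,\qquad\text{while}\qquad \mathrm{tw}_{\mathcal{DM}_{val}}(Q)\le2\,\mathrm{ghw}(Q)+1.$$

Thus $\mathrm{tw}_{\mathcal{DM}_{val}}(Q)\le2\,\mathrm{tw}_{\mathcal M}(Q)+3$. If monotonicity and linear size are required, the usual design with one node per row is nearly optimal for all join queries at once.

## 7 Concluding remarks

One linear, append-only mapping turns bounded submodular width into bounded treewidth. Monotone linear mappings achieve bounded treewidth only for join queries of bounded generalized hypertree width, and no fixed polynomial size lets a monotone mapping preserve tractability. These lower bounds concern unions of BGPs. They do not restrict queries with negation or aggregation, or an engine that converts the graph back into tables.

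**Related Work:** The framework is that of Sequeda, Arenas and Miranker [1], whose treatment of constraints was later carried over to SHACL [19]. The closest result known to us is by Riveros, Scheidt and Schweikardt [8], who translate databases to labelled graphs in linear time while preserving free-connex acyclicity. The upper bound of Theorem 4 is a form of the known connection between hypertree width and guarded variables [7, 9].

Marx's algorithm [3] and PANDA [12] partition intermediate results. Joglekar and Ré [10] use only the degrees of the input tables. Our plans are a version, for individual solutions, of the bound behind their m-width. Bringmann and Gorbachev [11] compare such measures on graphs.

Several ingredients of our proofs are borrowed. Lemma 2 adapts Marx's ordering argument for rounding fractional separators [3, Section 5], and Lemma 4 follows his route from separators to decompositions. Lemma 3 uses the region growing of Leighton and Rao [14]; see [15] for related separators with small fractional covers. That functional dependencies can lower the width of equivalent queries is studied in [16]. Theorem 2 uses the random instances and rectangle method of Berkholz and Vinall-Smeeth [13], who proved an analogous lower bound for factorised representations. Proposition 4 combines product instances [17] with the canonical Ramsey theorem [18].

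**Future Work:** A logarithmic gap remains between Theorems 1 and 2. We have not tried to minimize the size of the translations. Keys can make further queries tractable, and the best width attainable in their presence is left open.

---

## Appendix: Proofs

### A.1 Proof of Proposition 1

A row of arity $r$ contributes $O(r2^r)$ triples. The digit table has at most $2\ell^22^\ell=O(|I|+1)$ triples. All of them can be computed in polynomial time. A label depends only on its row and the earlier rows, and the digit table only grows with $\ell$. Hence the mapping is append-only.

Deleting the triples with fresh properties leaves $\mathcal{DM}(\mathbf R,\emptyset,I)$, from which $I$ can be computed by [1, Theorem 1]. The SPARQL queries built in [1, Theorem 2] match only properties of $\mathcal{DM}$, apart from tests that the graph is nonempty. The additional triples do not change their answers. ∎

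### A.2 Proof of Proposition 2

Fix a price system. The function $\mathrm{cost}$ is monotone. It is also subadditive: concatenate two plans and drop the steps for variables already listed.

Given nonnegative weights $s(e)$ on atoms, put
$$\mathrm{len}(v)=\sum_{e\ni v}s(e),\qquad \mathrm{vol}(Y)=\sum_{e\cap Y\ne\emptyset}s(e).$$

**Lemma 1.** *For every linear order on $Y\subseteq V$ there is a packing $\nu$, zero outside $Y$, with the following property. If $X\subseteq Y$ contains all earlier neighbours in $Y$ of its members, then $\mathrm{cost}(X)\le\nu(X)$. Moreover, $\sum_v\nu(v)\,\mathrm{len}(v)\le\mathrm{vol}(Y)$ for all weights $s$.*

*Proof.* Let $Y_{<x}$ be the set of predecessors of $x$. Let $\nu(x)$ be the least price of a step $(x,e,e\cap Y_{<x})$ with $e\ni x$. For a fixed atom $e$, the prices of these steps telescope to $p_e(e\cap Y)\le1$. So $\nu$ is a packing.

The cheapest steps for the members of $X$, taken in order, form a plan of price $\nu(X)$. Finally, $\sum_v\nu(v)\,\mathrm{len}(v)=\sum_e s(e)\nu(e)\le\mathrm{vol}(Y)$. ∎

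Taking $Y=X$ gives $\mathrm{cost}(X)\le\rho^*(X)$. This proves the second claim of Proposition 2, and shows that a single variable costs at most one.

**Lemma 2.** *Suppose all weights $s(e)$ are positive. Let $\delta:Y\to\mathbb R$ satisfy $|\delta(u)-\delta(v)|\le\max(\mathrm{len}(u),\mathrm{len}(v))$ for adjacent $u,v\in Y$. Put*
$$S_\theta=\{v\in Y:\ \delta(v)-\mathrm{len}(v)\le\theta\le\delta(v)\}.$$
*Then $\int_{\mathbb R}\mathrm{cost}(S_\theta)\,d\theta\le24\,\mathrm{vol}(Y)$.*

*Proof.* The *scale* $a(v)$ is the integer power of two with $a(v)/2<\mathrm{len}(v)\le a(v)$. The *block* of $v$ is $\lfloor\delta(v)/a(v)\rfloor$. Order $Y$ by decreasing scale. Within a scale put even blocks before odd blocks, and break the remaining ties arbitrarily. Let $\nu$ be given by Lemma 1, and let $\hat S_\theta$ be the closure of $S_\theta$ under taking earlier neighbours in $Y$.

If $v\in\hat S_\theta$, there is a path from $S_\theta$ to $v$ in which every step goes to an earlier vertex. Scales do not decrease along this path. Consider its stretch of scale $a$. Consecutive blocks differ by at most one, so a change of block changes the parity. The parity can only change from odd to even. Hence the stretch uses at most two consecutive blocks, and $\delta$ varies on it by less than $2a$.

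Entering the stretch, from the preceding vertex or from the number $\theta$, changes the value by at most $a$. Summing over all scales up to $a(v)$ gives
$$|\delta(v)-\theta|\le6a(v)<12\,\mathrm{len}(v).$$
So the set of $\theta$ with $v\in\hat S_\theta$ has measure at most $24\,\mathrm{len}(v)$. By Lemma 1,
$$\int\mathrm{cost}(S_\theta)\,d\theta\le\int\nu(\hat S_\theta)\,d\theta\le24\sum_v\nu(v)\,\mathrm{len}(v)\le24\,\mathrm{vol}(Y).\qquad∎$$

For $\mu:V\to\mathbb R_{\ge0}$, call a set $S$ *$\mu$-balanced* if every component of $V\setminus S$ has weight at most $\frac34\mu(V)$. We use the standard fact that every tree decomposition of a vertex-weighted graph has a bag whose removal leaves only components of at most half the total weight.

**Lemma 3.** *For every $\mu$ there is a $\mu$-balanced set of cost at most $588(g+1)w$.*

*Proof.* Write $M=\mu(V)$.

**Choosing lengths.** Let $\mathcal S$ be the family of sets whose removal leaves components of weight at most $M/2$. By the standard fact and the definition of $w$, for every packing $\nu$ some $S\in\mathcal S$ has $\nu(S)\le w$. The minimax theorem gives a random $S\in\mathcal S$ with $\mathbb E\,\nu(S)\le w$ for all packings. By linear programming duality there are weights $s$ of total at most $w$ such that
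$$\Pr[v\in S]\le\mathrm{len}(v)\quad\text{for all }v.$$
Increase the weights so that all are positive and their total is at most $2w$.

The length of a path is the sum of $\mathrm{len}$ over all its vertices. We claim:

$(*)$ If every member of $X$ is joined to $z$ by a path of length at most $1/3$, then $\mu(X)\le3M/4$.

Indeed, each such path avoids $S$ with probability at least $2/3$. The component of $z$ in $V\setminus S$, taken to be empty if $z\in S$, therefore has expected weight at least $\frac23\mu(X)$. Its weight never exceeds $M/2$.

**Removing long vertices.** Put $\varepsilon=1/(6(g+1))$ and $\theta_i=2\varepsilon(i+1)$ for $0\le i\le g$, so that $\theta_g=1/3$. Start the separator with all vertices of length greater than $\varepsilon$. The weights $s/\varepsilon$ cover them, so together they cost at most $2w/\varepsilon$. Let $F$ be the set of remaining vertices.

**Growing regions.** Repeat the following while $F$ has a component $Y$ of weight greater than $3M/4$. Pick $z\in Y$. Let $\delta(v)$ be the least length of a path from $z$ to $v$ inside $Y$. This function satisfies the hypothesis of Lemma 2. Put $B_i=\{v\in Y:\delta(v)\le\theta_i\}$.

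By $(*)$, some shortest path from $z$ has length greater than $1/3$. Its longest prefix of length at most $2\varepsilon$ has length greater than $\varepsilon$ and lies in $B_0$. A shortest path is induced, so it meets each atom at most twice. Hence $\mathrm{vol}(B_0)>\varepsilon/2$.

Some $i<g$ has $\mathrm{vol}(B_{i+1})\le2\,\mathrm{vol}(B_i)$, since otherwise $\mathrm{vol}(B_g)>2^g\varepsilon/2\ge2w$. For $\theta_i<\theta<\theta_i+\varepsilon$ we have $S_\theta\subseteq B_{i+1}$. Lemma 2, applied to $B_{i+1}$, gives such a $\theta$ with
$$\mathrm{cost}(S_\theta)\le48\,\mathrm{vol}(B_i)/\varepsilon.$$
Add $S_\theta$ to the separator. Remove from $F$ both $S_\theta$ and $X=\{v\in Y:\delta(v)<\theta\}$. The set $X$ contains $B_i$, and hence $z$, so the process terminates.

**Accounting.** If $v\in F$ was adjacent to some $u\in X$, then $\delta(v)-\mathrm{len}(v)\le\delta(u)<\theta$, so $v\in X\cup S_\theta$. Thus $X$ has no neighbour left in $F$. This has two consequences.

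First, every component left by the final separator lies in one of the sets $X$ or is a component of the final $F$. By $(*)$ and the stopping condition, the separator is balanced.

Second, an atom meeting $B_i$ has no vertex left in $F$, and is never counted in a later round. The total cost is therefore at most
$$2w/\varepsilon+48\cdot2w/\varepsilon=588(g+1)w.\qquad∎$$

**Lemma 4.** *If for every $\mu$ there is a $\mu$-balanced set of cost at most $\sigma$, then $Q$ has a tree decomposition whose bags cost at most $5(\sigma+1)$.*

*Proof.* Put $K=4(\sigma+1)$. Let $C$ be a nonempty connected set whose set $W$ of outside neighbours costs at most $K$. We show by induction on $|C|$ that $C\cup W$ has a decomposition of the required cost with $W$ in its root bag. Applying this to the components of $V$ proves the lemma.

Take a cheapest plan for $W$. Let $\mu(x)$ be the price of its step for $x$, or zero if there is none. Choose a $\mu$-balanced $S$ of cost at most $\sigma$, and any $v\in C$. The root bag is
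$$B=W\cup(S\cap C)\cup\{v\},$$
which costs at most $K+\sigma+1$.

Let $C'$ be a component of $C\setminus B$, and let $D$ be the component of $V\setminus S$ containing it. The outside neighbours of $C'$ lie in $B$, and also in $S\cup\{v\}\cup(W\cap D)$.

To list the latter set, first list $S\cup\{v\}$. Then perform the steps of the plan for $W$ whose variables lie in $D$ and are not yet listed. Each such step refers only to earlier neighbours of its variable. These lie in $D\cup S$, so the result is a plan. Its price is at most $\sigma+1+\frac34K=K$.

The induction hypothesis therefore applies to $C'$. Attach the resulting decompositions to $B$. ∎

Lemmas 3 and 4 prove the first claim of Proposition 2. ∎

### A.3 Proof of Proposition 3

**Readers.** Fix a tuple of $q$ pattern variables, called *registers*. A *reader* is a BGP with a distinguished non-register variable, its *result*, such that:

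1. its graph becomes a forest when the registers are deleted;
2. on any graph produced by the mapping, two matches that agree on the registers agree on the result.

A *copy* of a reader renames all its non-register variables.

Suppose we are given a tree decomposition of $Q$, separate registers for each node $b$, and a reader $\Phi_{b,x}$ over these registers for each $x\in\chi(b)$. Let $Z$ be a set of variables that each occur in only one atom; these will be the null variables. We assemble a BGP from the following pieces, which share no variables except registers.

- **Agreement.** For adjacent nodes $b,b'$ and $x\in\chi(b)\cap\chi(b')$, take copies of $\Phi_{b,x}$ and $\Phi_{b',x}$ and identify their results.
- **Atoms.** For an atom $e$ over $R$, choose a node $b$ with $e\subseteq\chi(b)$ and a fresh variable $?u$. For each attribute $A$, with variable $x$, take a copy of $\Phi_{b,x}$ with result $?y$, and add $(?u,\mathit{val}_{R,A},?y)$. Also add $(?u,\mathit{val}_{R,A},\mathit{nil})$ if $x\in Z$, and $(?u,a_{R,A},?y)$ otherwise.
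- **Output.** For $x\in O\setminus Z$, take a copy of some $\Phi_{b,x}$ whose result is the output variable $?x$.

**Lemma 5.** *Over $\mathcal{DM}_{val}$ or $\mathcal{DM}_{fr}$, the assembled BGP has treewidth at most $2q+1$, and each of its matches returns an answer of $Q$. Conversely, let $\alpha$ be a solution whose null variables are exactly $Z$. If the registers can be set so that every $\Phi_{b,x}$ has a match with result $\alpha(x)$, then the answer of $\alpha$ is returned.*

Here and below we identify $\mathit{nil}$ with NULL.

*Proof.* Subdivide each edge of the decomposition tree. Give each original node its own registers as a bag, and each new node the registers of its two neighbours. Each piece uses only the registers of one such bag, and is a forest without them. Take a decomposition of this forest with bags of size at most two, add those registers to all its bags, and attach it. Every bag has at most $2q+2$ variables.

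Consider a match. Every $\Phi_{b,x}$ has a copy in an agreement piece or an atom piece, and all its copies have the same result. The bags containing $x$ are connected, so the agreement pieces make this result independent of $b$. Call it $\alpha(x)$. The atom pieces show that $\alpha$ sends every atom to a row and is null exactly on $Z$. Hence $\alpha$ is a solution, and the output pieces return its answer.

For the converse, match the readers as assumed and send each $?u$ to the row $\alpha(e)$. ∎

**Reading numbers.** A *slot* is a pair consisting of a register and a digit position. For a nonempty list of slots $(?r_0,o_0),\dots,(?r_{\lambda-1},o_{\lambda-1})$, take the pattern
$$(?z,\mathit{num}_\lambda,?n),\qquad(?z,\mathit{dig}_i,?d_i),\quad(?r_i,\mathit{dig}_{o_i},?d_i)\qquad(0\le i<\lambda).$$
Without the registers it is a star. The registers determine each $?d_i$, and hence the base and the lowest $\lambda$ digits of $?z$. The first triple says that all other digits are zero. So this is a reader with result $?n$.

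A *source* is either such a list of slots or a numerical constant.

**Reading values.** Given a plan with three sources for each step, we define readers for its variables in order. Consider a step $(x,e,U)$, with $e$ over $R$ and $x$ at attribute $A$. We identify $U$ with the corresponding set of attributes. The reader for $x$ has result $?y$ and consists of:

- the triple $(?u,\mathit{val}_{R,A},?y)$;
- for each $x'\in U$, at attribute $A'$, a fresh copy of the reader for $x'$ with result $?y'$, and the triple $(?u,\mathit{val}_{R,A'},?y')$;
- for $\kappa=1,2,3$, the triple $(?u,\mathit{lab}^\kappa_{R,U,A},n_\kappa)$, where $n_\kappa$ is the $\kappa$-th source if that is a constant, and otherwise the result of a fresh number reader for it.

Without the registers this is a forest. By induction, the registers determine the label of $?u$ and its values on $U$. By (L1) they determine $?u$, and hence $?y$. Thus it is a reader for every choice of sources.

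**The translation.** Put $q=2k+1$, $d=4m$ and $\beta=\lfloor\ell/d\rfloor$. Choose $\ell_0$, computably from $k$ and $m$, so that all $\ell\ge\ell_0$ satisfy
$$2\ell<2^\beta,\qquad qd\le\ell,\qquad\frac{2k\ell+2m}{\beta}+3m\le qd.\tag{1}$$
This is possible because the left side of the last inequality tends to $2kd+3m<qd$.

The translation is the union of the assembled BGPs over all of the following choices:

- a tree decomposition with at most $m$ nodes, and a set $Z$;
- for each bag, a plan listing it;
- for each step, three sources, each a constant below $4^{\ell_0}$ or a list of at most $qd$ slots of that bag's registers, with digit positions below $d$.

There are finitely many choices. By Lemma 5, the union returns only answers and has width at most $2q+1=4k+3$.

**Every answer is returned.** Let $\alpha$ be a solution. For an atom $e$ with row $t=\alpha(e)$, put
$$p_e(U)=\frac1{2\ell}\log_2\frac{n_t(\emptyset)}{n_t(U)}.$$
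This is a price system, since $1\le n_t(U)\le n_t(\emptyset)\le4^\ell$ and $n_t(U)$ does not increase as $U$ grows. Take a decomposition whose bags cost at most $k$. After merging each bag contained in a neighbouring bag into that neighbour, it has at most $m$ nodes.

Choose a plan of price at most $k$ for each bag. For each step choose a labelled row by (L2). If the sources of every step give the three numbers of its label, then by induction along the plan the reader for $x$ has a match with result $\alpha(x)$. It remains to supply these numbers.

If $\ell<\ell_0$, they are all below $4^{\ell_0}$, and we use constants.

Suppose $\ell\ge\ell_0$. By (L2), a step of price $p$ has a label $(j,i)$ with $i+1\le2^{2\ell p+1}$. So $i'$ and $i''$ together have at most $2\ell p+2$ bits. Both are below $2^\ell$, because $i<|I|\le4^\ell$. Also $j\le2\ell<2^\beta$.

Write the three numbers in base $2^\beta$, each with at least one digit. This takes at most $(2\ell p+2)/\beta+3$ digits. A plan has at most $m$ steps, so by (1) it needs at most $qd$ digits in all. Place them in distinct slots of the bag's $q$ registers, and fill the unused slots with zeros.

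Each register now holds a number $W<2^{\beta d}\le2^\ell$, and we assign it the node $\langle\beta,W\rangle$. Since $qd\le\ell$, all required $\mathit{dig}$ and $\mathit{num}$ triples are present. By Lemma 5, the answer of $\alpha$ is returned. ∎

### A.4 Proof of Theorem 2

Fix a translation of width $\tau$, and a packing $\nu$ such that the $\nu$-width of $Q$ is $\mathrm{adw}(Q)$. The price system $p_e(U)=\nu(U)$ has $\mathrm{cost}=\nu$. By Lemma 4 it suffices to find, for each $\mu$, a $\mu$-balanced set $S$ with $\nu(S)\le c(\tau+1)+1$. Constants below do not depend on $n$.

**A random instance.** For large $n$, take disjoint sets $D_x\subseteq\mathbf D$ of sizes $\lceil n^{\nu(x)}\rceil$, and let $\mathcal A=\prod_xD_x$. The *candidates* of an atom $e$ are the rows in $\prod_{x\in e}D_x$. There are at most $2^mn$ of them, and different atoms have disjoint sets of candidates. Include each candidate in $I$ independently with probability $1/2$. Then $|I|=O(n)$.

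If $Q$ has $a$ atoms, the expected fraction of solutions in $\mathcal A$ is $2^{-a}$. Hence, with probability at least $2^{-a-1}$, this fraction is at least $2^{-a-1}$.

Put $\gamma=\lceil5\log_2n\rceil$. A *large rectangle* consists of a split of some atom into two nonempty parts, together with $\gamma$ assignments to each part whose $\gamma^2$ combinations are all included. The probability that one exists is at most
$$a\,2^m(2^mn)^{2\gamma}\,2^{-\gamma^2},$$
which tends to zero. Fix an instance with the stated fraction of solutions and no large rectangle.

**A separator.** Some BGP $P$ of the translation returns a constant fraction of $\mathcal A$. In particular, it contains all output variables. Give these the weights $\mu$, and give its other variables weight zero. There is a set $B$ of at most $\tau+1$ variables of $P$ whose removal leaves components of weight at most $\mu(V)/2$.

The RDF graph has $O(n^c)$ terms. So for some assignment to $B$, the set $\Pi$ of members of $\mathcal A$ returned by matches extending it satisfies
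$$|\Pi|=\Omega\big(|\mathcal A|\,n^{-c(\tau+1)}\big).\tag{2}$$
Two such matches can be combined by using one on a component of $P-B$ and the other elsewhere. Hence $\Pi$ is closed under the same operation.

Let $S$ be the set of variables of $Q$ that take fewer than $\gamma$ values in $\Pi$. It includes the output variables in $B$. Suppose that $x,y\notin S$ share an atom and lie in different components of $P-B$. Split the atom into its variables in the component of $x$ and the rest. Combining members of $\Pi$ then gives a large rectangle, a contradiction. So every component of $V\setminus S$ lies in one component of $P-B$, and $S$ is $\mu$-balanced.

Finally, $|\Pi|\le\gamma^m|\mathcal A|\,n^{-\nu(S)}$. Together with (2), this gives $\nu(S)\le c(\tau+1)+1$ for large $n$. ∎

### A.5 Proof of Proposition 4

We use the canonical Ramsey theorem of Erdős and Rado [18]. Let $f$ be any function on the increasing $m$-tuples from an infinite set of natural numbers. Then there are an infinite subset and a set $S$ of coordinates such that, on increasing tuples from that subset, $f(\alpha)=f(\alpha')$ holds exactly when $\alpha$ and $\alpha'$ agree on $S$.

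**Supports.** Write $\mathcal M(I)$ for $\mathcal M(\mathbf R,\emptyset,I)$. Order $V$, and identify an infinite subset of $\mathbf D$ with $\mathbb N$. For each strictly increasing $\alpha:V\to\mathbb N$, let $I_\alpha$ consist of the rows $\alpha(e)$, one for each atom. Since $\alpha$ is an answer on $I_\alpha$, some BGP of the translation has a match $\eta_\alpha$ in $\mathcal M(I_\alpha)$ that returns it.

By Ramsey's theorem we may pass to an infinite set of values on which this is always the same BGP $P$. Next apply the canonical theorem to $\alpha\mapsto\eta_\alpha(u)$ for each variable $u$ of $P$ in turn. We obtain an infinite set $H$ and *supports* $S_u\subseteq V$ such that, for increasing assignments into $H$,
$$\eta_\alpha(u)=\eta_{\alpha'}(u)\iff\alpha\text{ and }\alpha'\text{ agree on }S_u.$$
The output variable $?x$ has support $\{x\}$.

**Supports have small covers.** Fix $u$, and take a packing with $\nu(S_u)=\rho^*(S_u)$. Choose consecutive blocks $D_x\subseteq H$ of sizes $\lceil n^{\nu(x)}\rceil$, in the order of $V$. Let $I$ be the union of the $I_\alpha$ over $\alpha\in\prod_xD_x$. Then $|I|=O(n)$.

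By monotonicity, every term $\eta_\alpha(u)$ occurs in $\mathcal M(I)$. There are at least $n^{\rho^*(S_u)}$ distinct such terms, while $\mathcal M(I)$ has $O(n^c)$ triples. Letting $n$ grow gives $\rho^*(S_u)\le c$.

**The decomposition.** Restrict the graph of $P$ to the variables whose support contains $x$, and let $K_x$ be the component of $?x$. Take a decomposition of $P$ of width at most $\tau$, and replace each bag $B$ by
$$\{x\in V:\ K_x\cap B\ne\emptyset\}.$$
This set is covered by the at most $\tau+1$ supports of the members of $B$. Since $K_x$ is connected, the new bags containing $x$ form a nonempty subtree.

It remains to show that variables $x,y$ of a common atom share a bag. If they do not, then $K_x$ and $K_y$ are disjoint, and no triple of $P$ meets both. Choose consecutive blocks of size two in $H$, and an assignment $\alpha$ into them. Let $\alpha^x$, $\alpha^y$ and $\alpha^{xy}$ change its value at $x$, at $y$, and at both. Define
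$$\eta(u)=\begin{cases}\eta_{\alpha^x}(u)&u\in K_x,\\ \eta_{\alpha^y}(u)&u\in K_y,\\ \eta_\alpha(u)&\text{otherwise.}\end{cases}$$

Consider a triple that meets $K_x$. Any of its variables outside $K_x$ is also outside $K_y$, and does not have $x$ in its support. Thus $\eta$ agrees with $\eta_{\alpha^x}$ on the whole triple. Likewise $\eta$ agrees with $\eta_{\alpha^y}$ on the triples that meet $K_y$, and with $\eta_\alpha$ on all others.

By monotonicity, $\eta$ is a match in $\mathcal M(I_\alpha\cup I_{\alpha^x}\cup I_{\alpha^y})$. It returns $\alpha^{xy}$. But no row of this instance contains both changed values, so $\alpha^{xy}$ is not an answer. This contradicts the correctness of the translation. ∎

### A.6 Proof of Theorem 3

Put $n=8ch$. The query $Q_h$ has a variable $x_X$ for each $h$-element set $X\subseteq\{1,\dots,n\}$. For each $i\le n$ it has an atom $e_i$ containing the variables $x_X$ with $i\in X$. It also has a binary atom for every pair of variables. Each atom has its own relation name.

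Giving every $e_i$ weight $1/h$ shows that $\rho^*(V)\le8c$. In particular, $\mathrm{subw}(Q_h)\le8c$.

Suppose that $k=\mathrm{tw}_{\mathcal M}(Q_h)+1\le h/(4c)$. All variables are adjacent, so every tree decomposition has $V$ as a bag. By Proposition 4, $V$ is a union of sets $S_1,\dots,S_k$ with fractional covers $s_1,\dots,s_k$, each of total weight at most $c$.

Consider the polytope of all $y\in[0,1]^n$ with
$$\sum_iy_i=2h,\qquad\sum_iy_i\,s_j(e_i)\le\tfrac14\quad(1\le j\le k).$$
It contains the point with all coordinates $1/(4c)$. There are only $k+1$ constraints besides the bounds on the coordinates, so a vertex of the polytope has at most $k+1$ fractional coordinates.

Let $Y$ be the set of coordinates equal to one at some vertex. Since $h\ge4k\ge k+2$, we have $|Y|\ge2h-k-1\ge h+1$. So there are at least $h+1$ variables $x_X$ with $X\subseteq Y$.

Under each $s_j$, such a variable receives weight at most $1/4$ from the atoms $e_i$. If it belongs to $S_j$, it must receive at least $3/4$ from the binary atoms. These supply at most $2c$ in total, so $S_j$ contains at most $8c/3$ such variables. Therefore
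$$h+1\le\frac{8ck}3\le\frac{2h}3,$$
a contradiction. ∎

### A.7 Proof of Theorem 4

If a nonempty set has a fractional cover of total weight at most one, then every atom of positive weight contains the whole set. Proposition 4 with $c=1$ therefore gives $\mathrm{ghw}(Q)\le\mathrm{tw}_{\mathcal M}(Q)+1$.

For the upper bound, take a decomposition in which each bag is covered by at most $q=\mathrm{ghw}(Q)$ atoms. Give the bag one register for each covering atom. For a variable $x$ of the bag, choose a covering atom containing it, say over $R$, with register $?r$ and with $x$ at attribute $A$. The single triple $(?r,\mathit{val}_{R,A},?y)$ is a reader.

For a solution $\alpha$, assign to the register of an atom $e$ the row $\alpha(e)$. Every reader then returns the correct value. By Lemma 5, the union of the assembled BGPs over all choices of $Z$ is a translation under $\mathcal{DM}_{val}$ of width at most $2q+1$. ∎
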